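# How Long Can No Free Lunch Last? Black-Box Search and the Size of the Continuum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set-theoretic No Free Lunch (NFL) theorems cover every black-box algorithm but assign no probabilities. Their probabilistic counterparts assign probabilities but admit only measurable algorithms. This article asks for how many evaluations one can have both when fitness values are continuously distributed. If every countable class of optimizers has a prior under which its members perform identically for $n$ evaluations, then $2^{\aleph_0}\ge\aleph_n$. The bound is sharp: for each $n$, it is consistent with ZFC that NFL lasts for exactly $n$ evaluations. NFL for infinite runs is equiconsistent with an $\omega$-Erdős cardinal. A single prior serving all optimizers, randomized ones included, exists if and only if Lebesgue measure extends to all sets of reals.

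## 1 Introduction

The original NFL theorem concerns finite spaces, where every rule for choosing the next search point is admissible (Wolpert and Macready, 1997). In infinite spaces the theory has divided. Auger and Teytaud (2010) and Alabert et al. (2015) showed that jointly measurable random fitness functions on an interval satisfy NFL only in degenerate cases. Rowe et al. (2009) retained arbitrary spaces and algorithms by giving up probability, and Duéñez-Guzmán and Vose (2013) judged probability inadequate for unconstrained NFL. Lockett and Miikkulainen (2017) disputed this judgment. Their principal example is *white noise*, which gives each search point an independent Gaussian value.

The two sides do not quantify over the same algorithms. The optimizers of Lockett and Miikkulainen have measurable decision rules, whereas those of Rowe et al. are arbitrary. This article asks whether the restriction can be removed: *can white noise be extended so that arbitrary black-box optimizers see independent Gaussian values, and for how many evaluations?*

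The usual axioms of set theory (ZFC) do not decide the question, even for two evaluations. The theorems below determine which durations are consistent and what each requires.

## 2 Overview of Results

### 2.1 The Duration of NFL

Let $\mathrm{NFL}_n$ assert that, for each countable class of optimizers, white noise has an extension under which their first $n$ fitness values all have the same law. Countable classes arise, for instance, as the programs that can be written with a given countable set of primitive operations. The extension may be tailored to the class. Write $\mathfrak c=2^{\aleph_0}$.

| Optimizers | Evaluations | Status of NFL | Reference |
|---|---|---|---|
| all Borel | $\omega$ | provable in ZFC | Proposition 3.3 |
| each countable class | $n$ | implies $\mathfrak c\ge\aleph_n$; consistent with $\mathfrak c=\aleph_n$ | Theorem 4.7 |
| each countable class | $\omega$ | equiconsistent with an $\omega$-Erdős cardinal | Theorem 4.8 |
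| each countable class | $\omega+1$ | refutable in ZFC | Corollary 4.4 |
| all | $2$, or $\omega$ | equivalent to extending Lebesgue measure to all sets | Theorem 4.12 |

The second row is the central result. Its negative half rests on the fact that NFL forbids exact prediction. When the continuum is small, some value in every sufficiently long list can be predicted from the others, and an optimizer can choose to read the others first. The positive half requires a measure under which each value is independent of arbitrary decisions based on any $n-1$ others.

### 2.2 Relation to Earlier Work

The connection between prediction and the alephs is due to Kuratowski (1951). Freiling (1986) gave it a probabilistic reading, and Ben-David et al. (2019) used it to show that a learning problem is undecidable.

The closest measure-theoretic result is that of Carlson (1984): after enough random reals are added, Lebesgue measure extends to any countable family of sets. This fails under the continuum hypothesis (Banach and Kuratowski, 1929). Section 4.2 follows Carlson in using random reals, but it must also preserve independence for every order of evaluation. That requirement produces the dependence on $n$ and the need for a large cardinal.

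The treatment of random seeds in Section 4.3 is related to the Fubini extensions of Sun (2006), which allow an independent family to be sampled at a random index. Here the sampling is repeated, adaptive, and governed by arbitrary rules.

## 3 Formal Grounding: Optimizers and Fitness Measures

### 3.1 Basic Setting

The search domain $X$ is any infinite set. The fitness space is $Y=(0,1)$ with Lebesgue measure $\ell$. *White noise* is $\ell^X$ on the product $\sigma$-algebra of $Y^X$. The normal quantile function converts every statement below into one about Gaussian values.

**Definition 1 (Optimizer).** An *optimizer* is any function $\mathcal A:\bigcup_{k\ge0}Y^k\to X$ such that $\mathcal A(y_1,\dots,y_j)\ne\mathcal A(y_1,\dots,y_k)$ whenever $j<k$. Its *fitness process* $U^{\mathcal A}:Y^X\to Y^{\mathbb N}$ is given by
$$U_i^{\mathcal A}(u)=u\big(\mathcal A(U_1^{\mathcal A}(u),\dots,U_{i-1}^{\mathcal A}(u))\big).$$
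A *fixed path* is an optimizer whose output depends only on the number of its arguments.

**Definition 2 (NFL to a Horizon).** A *fitness measure* is a complete, countably additive probability measure $\mathbb F$ on some $\sigma$-algebra of subsets of $Y^X$. Let $1\le n\le\omega$. The measure is *NFL for a class $\mathcal C$ to horizon $n$* if the first $n$ terms of $U^{\mathcal A}$ are measurable and have the same Borel law for all $\mathcal A\in\mathcal C$. It is also *diffuse* if $n\ge2$ and the first two terms are almost surely different.

**Definition 3 ($\mathrm{NFL}_n$).** The statement $\mathrm{NFL}_n$ says that for every infinite $X$ and every countable class $\mathcal C$, some extension of white noise is NFL for $\mathcal C$ to horizon $n$, with common law $\ell^n$.

The negative results will apply to all diffuse fitness measures, whether or not they extend white noise. The positive results use a standard device.

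**Lemma 3.1.** *Let $(S,\Sigma,\mu)$ be a probability space. If the range of $\Phi:Y^X\to S$ meets every set of positive measure, then $\Phi$ has law $\mu$ under some fitness measure.*

*Proof.* Put $\mathbb F(\Phi^{-1}(E))=\mu(E)$. Sets with equal preimages have null symmetric difference, and sets with disjoint preimages have null intersection. Thus $\mathbb F$ is well defined and countably additive. Take its completion. $\square$

### 3.2 Borel Optimizers

On a continuous domain, white noise must be extended even for very simple optimizers.

**Proposition 3.2.** *Let $X=(0,1)$, and let $\mathcal A$ evaluate $1/2$ and then $y_1/2$. For every $c\in Y$, white noise has an extension under which $U_2^{\mathcal A}=c$ almost surely.*

*Proof.* Let $T=\{U_2^{\mathcal A}=c\}$. A set $E$ of positive $\ell^X$-measure depends on a countable set $D\ni 1/2$ of coordinates. It contains some $u$ with $u(1/2)/2\notin D$, and changing $u$ at that point gives an element of $E\cap T$. So $T$ has outer measure one, and $\mathbb F((E\cap T)\cup(E'\setminus T))=\ell^X(E)$ defines the extension. $\square$

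Thus evaluation at an adaptively chosen point is not product measurable, contrary to what is assumed in Section 3.7 of Lockett and Miikkulainen (2017). The obstacle is classical; see Kaddar and Staton (2023) for its role in stochastic memoization. Agreement of all fixed paths therefore does not imply NFL. For Borel optimizers, the existence claim can be restored by sampling values on demand.

**Proposition 3.3.** *If $X$ is a standard Borel space, some extension of white noise is NFL for all Borel optimizers to horizon $\omega$.*

*Proof.* Given countably many Borel optimizers, interleave their steps and simulate them with a shared table. The $t$-th new point receives $\eta_t$, where $\eta$ has law $\ell^{\mathbb N}$.

Choose successively finer finite Borel partitions $\Pi_k$ of $X$ that separate points. Modify the simulation by indexing the table by cells of $\Pi_k$. In law, this runs the optimizers on a step function with independent uniform values. So the joint law of any given terms depends neither on the interleaving nor on the other optimizers present. For each $\eta$, any finite part of the modified simulation agrees with the original for all large $k$. The original laws are therefore consistent as well.

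Kolmogorov's theorem gives a measure on $\prod_{\mathcal A}Y^{\mathbb N}$ with marginals $\ell^{\mathbb N}$. A set of positive measure involves only countably many optimizers. Some outcome of their simulation satisfies it, and the resulting table extends to a function on $X$. Apply Lemma 3.1 to $\Phi=(U^{\mathcal A})_{\mathcal A}$. Since all fixed paths are included, the measure extends white noise. $\square$

## 4 No Free Lunch Theorems

### 4.1 NFL Forbids Exact Prediction

**Lemma 4.1.** *Let $(v_j)_{j\in J}$ be infinitely many $Y$-valued random variables on a complete probability space, any two almost surely different. Let $p$ be any $Y$-valued function on that space. Suppose that for all distinct $j,k\in J$ and rational $q\in Y$, the function*
$$w_{jkq}=\begin{cases}v_j&\text{if }p\le q,\\ v_k&\text{otherwise}\end{cases}\tag{1}$$
*is measurable and has the law of $v_k$. Then $p$ is measurable, and $\Pr(v_j=p)=0$ for every $j\in J$.*

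*Proof.* Outside a null set, $\{p\le q\}$ equals $\{w_{jkq}=v_j\}$, so $p$ is measurable. For Borel $B$, subtract $\Pr(p>q,\,v_k\in B)$ from both sides of $\Pr(w_{jkq}\in B)=\Pr(v_k\in B)$. This gives
$$\Pr(p\le q,\,v_j\in B)=\Pr(p\le q,\,v_k\in B).$$
Hence the law of $(p,v_j)$ does not depend on $j$. The infinitely many events $\{v_j=p\}$ are equally likely and almost surely disjoint, so each is null. $\square$

Let $\mathcal O$ be a countable set of operations $f:Y^d\to Y$, with arities $0\le d<n$. A subset of $Y$ is *free* for $\mathcal O$ if none of its elements results from applying an operation to distinct other elements.

Fix distinct points $z_1,z_2,\ldots\in X$ and put $v_i=u(z_i)$. Define a countable class $\mathcal C(\mathcal O)$ with two kinds of members.

1. For each finite sequence of distinct $z_i$, include a fixed path that begins with it.
2. For each $f\in\mathcal O$, distinct $i_1,\dots,i_d,j,k$, and rational $q\in Y$, include a *switching optimizer*. It evaluates $z_{i_1},\dots,z_{i_d}$. It then evaluates $z_j$ if $f(v_{i_1},\dots,v_{i_d})\le q$, and $z_k$ otherwise.

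Each member continues through the unused $z_i$ in order.

**Theorem 4.2.** *Let $2\le n\le\omega$. If a diffuse fitness measure is NFL for $\mathcal C(\mathcal O)$ to horizon $n$, then each $f(v_{i_1},\dots,v_{i_d})$ above is measurable, and $\{v_1,v_2,\dots\}$ is almost surely an infinite free set.*

*Proof.* The fixed paths show that the $v_i$ are measurable and almost surely distinct. Put $p=f(v_{i_1},\dots,v_{i_d})$ and $J=\mathbb N\setminus\{i_1,\dots,i_d\}$. At step $d+1$, a switching optimizer sees $w_{jkq}$ and a suitable fixed path sees $v_k$. Lemma 4.1 therefore applies. There are only countably many choices of $p$. $\square$

**Corollary 4.3.** *Let $2\le n<\omega$ and $\mathfrak c<\aleph_n$. On every infinite $X$ there is a countable class for which no diffuse fitness measure is NFL to horizon $n$. Under any extension $\mathbb F$ of white noise that measures the first $n$ values of its members, some member satisfies $\mathbb F(U_n^{\mathcal A}\le t)>t$ for some $t$.*

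That member is strictly more likely than every fixed path to reach the target $t$ at step $n$.

*Proof.* By Kuratowski (1951), a set of size at most $\aleph_{n-1}$ carries countably many $(n-1)$-ary operations $f_k$ with no free set of size $n$. To recall the induction, constants suffice for $n=1$. For $n>1$, well-order the set so that proper initial segments have size at most $\aleph_{n-2}$. Choose operations $f^y_k$ for the segment below each $y$, let $f_k(y,\cdot)$ extend $f_k^y$, and consider the largest of the $n$ elements.

Take these operations as $\mathcal O$. Theorem 4.2 gives the first claim. For the second, its proof shows that some $w_{jkq}$, observed at step $n$, is not uniform. Since
$$\mathbb F(w_{jkq}\le t)+\mathbb F(w_{kjq}\le t)=2t,$$
one of the two terms exceeds $t$ for some $t$. $\square$

Definitions 1 and 2 extend directly to runs of length $\omega+1$. The representative trick of infinite hat puzzles (Hardin and Taylor, 2008) then gives an absolute limit.

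**Corollary 4.4.** *There is a countable class for which no diffuse fitness measure is NFL to horizon $\omega+1$.*

*Proof.* Choose a representative $v^*$ for each class of eventually equal sequences $v$. An optimizer that evaluates every $z_i$ except $z_j,z_k$ knows $v^*$. It can finish by switching as in Equation 1, with $p$ any specified term of $v^*$. Include these optimizers, the corresponding fixed paths ending at $z_k$, and a fixed path beginning with each ordered pair of distinct $z_i$. Lemma 4.1 gives $v_i\ne v_i^*$ for all $i$ almost surely, which is impossible. $\square$

### 4.2 Every Horizon up to $\omega$ Can Occur

A cardinal $\lambda$ is *$\omega$-Erdős* if $\lambda\to(\omega)^{<\omega}_2$. Two standard partition theorems are needed (Kanamori, 2003, Section 7):

- The Erdős–Rado theorem gives $\beth_{n-1}^+\to(\aleph_1)^n_{\aleph_0}$.
- The least $\omega$-Erdős cardinal is inaccessible and satisfies $\lambda\to(\omega)^{<\omega}_{\aleph_0}$.

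The next lemma is a standard consequence, in the manner of Erdős and Hajnal (1958).

**Lemma 4.5.** *Suppose $2\le n<\omega$ and $\lambda>\beth_{n-1}$, or $n=\omega$ and $\lambda$ is the least $\omega$-Erdős cardinal. Let $S$ assign a countable subset of $\lambda$ to each finite subset of $\lambda$. There are $\mathfrak c^+$ pairwise disjoint countably infinite sets $H\subseteq\lambda$ such that*
$$S(F)\cap H\subseteq F\qquad\text{whenever }F\subseteq H,\ |F|<n.\tag{2}$$

*Proof.* Since $\lambda>\mathfrak c$, it suffices to find one such set inside any subset of size $\lambda$. Enumerate each $S(F)$. Color a finite set $K$ with $|K|\le n$ by listing, for each $\alpha\in K$ in increasing order, its position in $S(K\setminus\{\alpha\})$, or $0$ if it is absent.

The partition theorems give $h_1<h_2<\cdots$ on which the color depends only on $|K|$. For finite $n$, apply Erdős–Rado after coloring each $n$-set by the colors of all its subsets. Take $H=\{h_2,h_4,\dots\}$. If $h_{2i}\in S(F)\setminus F$ with $F$ as in Equation 2, then $h_{2i+1}$ occupies the same position in $S(F)$, a contradiction. $\square$

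*Adding $\lambda$ random reals* means forcing over a ground model $V$ with the measure algebra of $\ell^\lambda$. Let $\hat r\in Y^\lambda$ be the generic point, with subscripts denoting restriction. The following facts are standard (Kunen, 1984).

- Cardinals are preserved, and each countable set of ordinals is covered by a countable set in $V$. If $\lambda^{\aleph_0}=\lambda$, the extension has $\mathfrak c=\lambda$.
- Each name for an ordinal is represented as $g(\hat r)$, where $g\in V$ is measurable, has countable range, and depends on countably many coordinates.
- Each real lies in $V[\hat r_J]$ for some countable $J\in V$. For any such $J$, the point $\hat r_{\lambda\setminus J}$ avoids all null sets coded in $V[\hat r_J]$.

**Theorem 4.6 (Construction of NFL).** *Let $n$ and $\lambda$ be as in Lemma 4.5. After adding $\lambda$ random reals, $\mathrm{NFL}_n$ holds. The fitness measure can be chosen to measure the entire fitness process of each optimizer in the class.*

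*Proof.* We may assume that $X$ is an ordinal, and that the class is given by names $\dot{\mathcal A}_k$, $k\in\mathbb N$, which every condition forces to be optimizers. The first three steps take place in $V$.

**Candidate fitness functions.** For each finite sequence $\sigma=(\alpha_1,\dots,\alpha_i)$ in $\lambda$, let $g_{k,\sigma}:Y^\lambda\to X$ represent $\dot{\mathcal A}_k(\hat r_{\alpha_1},\dots,\hat r_{\alpha_i})$. For finite $F$, let $S(F)\supseteq F$ be a countable set of coordinates that determines every $g_{k,\sigma}$ with entries in $F$. Take the sets $H$ of Lemma 4.5.

For each $H$, let $T_H$ be the union of the $S(F)$ over finite $F\subseteq H$. Let $X_H$ be the union of the ranges of the $g_{k,\sigma}$ with entries in $H$. Both sets are countable. Fix an injection $\iota_H:X_H\to H$. The candidate associated with $H$ gives $x\in X_H$ the value $r_{\iota_H(x)}$. Its $k$-th *row* is $(r_{\alpha_1},r_{\alpha_2},\dots)$, where
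$$\alpha_{i+1}=\iota_H\big(g_{k,(\alpha_1,\dots,\alpha_i)}(r)\big).\tag{3}$$
At $r=\hat r$, this row is the fitness process of $\mathcal A_k$ on any function extending the candidate. Non-repetition is forced, so the $\alpha_i$ are distinct for almost every $r$.

**Making the candidates alike.** Since $\mathfrak c^{\aleph_0}=\mathfrak c$, the $\Delta$-system lemma leaves $\mathfrak c^+$ sets $H$ such that distinct ones satisfy
$$T_H\cap T_{H'}=R,\qquad X_H\cap X_{H'}=X_*$$
for fixed $R$ and $X_*$. Discard the countably many $H$ that meet $R$.

Let $Z_H(r)\in\mathcal Z=(Y^{\mathbb N})^{\mathbb N}\times Y^{X_*}$ record all the rows and the candidate's values on $X_*$. After enumerating $T_H\setminus R$, write
$$Z_H(r)=\Psi_H(r_R,r_{T_H\setminus R}),$$
where $\Psi_H:Y^R\times Y^{\mathbb N}\to\mathcal Z$ is Borel. There are only $\mathfrak c$ such maps. Thinning again, we may assume that all $\Psi_H$ equal one map $\Psi$.

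**The common law.** Let $\mu_w$ be the law of $\Psi(w,\cdot)$ under $\ell^{\mathbb N}$. It is the conditional law of $Z_H$ given $r_R=w$.

Fix a row, an integer $0\le i<n$, and distinct $\beta_1,\dots,\beta_{i+1}\in H$. Put $F=\{\beta_1,\dots,\beta_i\}$. By Equation 3, the event
$$(\alpha_1,\dots,\alpha_{i+1})=(\beta_1,\dots,\beta_{i+1})$$
depends only on $r_{S(F)}$, as do the first $i$ values on that event. By Equation 2, $\beta_{i+1}\notin S(F)\cup R$. Summing over the countably many choices of the $\beta$'s shows that value $i+1$ is uniform and independent of the earlier values together with $r_R$.

Hence, for almost every $w$, the first $n$ terms of every row have law $\ell^n$ under $\mu_w$. Also, for almost every $w$, the $X_*$-part has law $\ell^{X_*}$, because it consists of distinct coordinates outside $R$. These conditions define a conull Borel set coded in $V$. They therefore hold in the extension for $\mu=\mu_{\hat r_R}$.

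**Passing to a fitness measure.** Work in $V[\hat r]$. Define
$$\Phi(u)=\Big(\big((U^{\mathcal A_k}(u))_k,\ u_{X_*}\big),\ u_{X\setminus X_*}\Big),$$
and give its target the measure $\mu\otimes\ell^{X\setminus X_*}$. Let $E$ have positive measure. In the second factor, $E$ depends on a countable set $D\subseteq X\setminus X_*$, which may be taken to be countable in $V$. The Borel set $B\subseteq\mathcal Z$ of points with a section of positive measure has $\mu(B)>0$. Choose a countable $J\supseteq R$ in $V$ such that $B$ is coded in $V[\hat r_J]$.

In $V$, choose infinitely many of the remaining $H$ with $T_H\cap J=R$ and $X_H\cap D=\emptyset$. Their blocks $T_H\setminus R$ are disjoint from each other and from $J$. The set $\{y:\Psi(\hat r_R,y)\in B\}$ has positive measure. The event that all these blocks miss it is thus a null set coded in $V[\hat r_J]$. So $Z_H(\hat r)\in B$ for one of the chosen $H$.

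Define $u$ on $X_H$ by that candidate, and on $D$ by a point of the corresponding section of $E$. Extend it arbitrarily. Then $\Phi(u)\in E$. Lemma 3.1 gives the required fitness measure, whose restriction to the product $\sigma$-algebra is $\ell^{X_*}\otimes\ell^{X\setminus X_*}$. $\square$

**Theorem 4.7 (NFL Horizon Theorem).** *Let $1\le n<\omega$. Then $\mathrm{NFL}_n$ implies $\mathfrak c\ge\aleph_n$. If ZFC is consistent, so is*
$$\mathrm{ZFC}+(\mathfrak c=\aleph_n)+\mathrm{NFL}_n+\neg\mathrm{NFL}_{n+1}.$$

*Proof.* The implication is trivial for $n=1$ and otherwise follows from Corollary 4.3. Since $\mathrm{NFL}_1$ always holds, any model of the continuum hypothesis settles $n=1$. For $n\ge2$, add $\aleph_n$ random reals to a model of the generalized continuum hypothesis. Theorem 4.6 gives $\mathrm{NFL}_n$, and Corollary 4.3 refutes $\mathrm{NFL}_{n+1}$. $\square$

For $n\ge2$, the failure in this model is a real difference in performance. Take the class that refutes $\mathrm{NFL}_{n+1}$. Theorem 4.6 supplies a prior under which all its runs are measurable and agree in law for $n$ steps. By Corollary 4.3, one of its members beats every fixed path at step $n+1$.

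**Theorem 4.8.** *Over ZFC, $\mathrm{NFL}_\omega$ is equiconsistent with the existence of an $\omega$-Erdős cardinal.*

*Proof.* One direction is Theorem 4.6. Conversely, assume $\mathrm{NFL}_\omega$ and let $\theta=\mathfrak c$. By Theorem 4.2, every countable family of finitary operations on $\theta$ has an infinite free set.

Take an algebra on $\theta$ with countably many operations in the constructible universe $L$, and apply this fact to its term operations. The tree of finite injective sequences with free range belongs to $L$ and has an infinite branch. By absoluteness of well-foundedness, it has one in $L$. Devlin and Paris (1973) proved that, under $V=L$, if every such algebra on $\theta$ has an infinite free set, then $\theta\to(\omega)_2^{<\omega}$. Thus $L$ has an $\omega$-Erdős cardinal. $\square$

### 4.3 One Fitness Measure for All Optimizers

A *randomized optimizer* is an arbitrary family $(\mathcal A_t)_{t\in Y}$ of optimizers, indexed by a seed. Following Lockett and Miikkulainen (2017), it is first run on each fixed fitness function, and the results are then averaged over functions. This order requires each function to behave correctly at uncountably many points at once.

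Until Theorem 4.12, assume that $\ell$ extends to a countably additive measure on all subsets of $Y$. There are then an uncountable cardinal $\kappa$ and a countably additive probability $m$ on all subsets of $\kappa$, vanishing on points, with two properties.

- **(N)** A function satisfying $f(s)<s$ on a set of positive measure is constant on a subset of positive measure.
- **(I)** There are independent uniform random variables $\rho_\gamma:\kappa\to Y$, for $\gamma<\kappa$.

For (N), take a normal measure on an atomlessly measurable cardinal (Solovay, 1971). By Gitik and Shelah (1989), its restriction to each set of positive measure has Maharam type greater than $\kappa$. Maharam's theorem then gives (I). See Fremlin (2008, Section 543).

Let $I$ be a well-ordered set. A subset of $\kappa^I$, or a function on it, is *finitary* if it depends on finitely many coordinates $i_1<\dots<i_k$. For bounded finitary $h$, put
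$$\mathbb Eh=\int\cdots\int h\;dm(\xi_{i_k})\cdots dm(\xi_{i_1}).\tag{4}$$
The largest index is integrated first. The order matters, since Fubini's theorem fails for arbitrary functions.

**Lemma 4.9.** *Equation 4 defines a countably additive probability on the $\sigma$-algebra generated by the finitary sets.*

*Proof.* This is the Ionescu-Tulcea argument. Finite additivity is clear. Let $E_1\supseteq E_2\supseteq\cdots$ be finitary sets of measure at least $\varepsilon>0$. Write $e_k(\xi_{<i})$ for the result of integrating the indicator of $E_k$ over the coordinates $\ge i$.

Choose $\xi$ recursively, keeping every $e_k\ge\varepsilon$. At coordinate $i$, monotone convergence gives $\int\inf_k e_k(\xi_{<i},\gamma)\,dm(\gamma)\ge\varepsilon$, so a suitable $\xi_i$ exists. The inequalities persist at limits because each $E_k$ is finitary. The resulting $\xi$ lies in every $E_k$, and Carathéodory's theorem applies. $\square$

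Take $I$ to be the cardinal $|X|^\kappa$. Let $I^+=I\cup\{\infty\}$, with $\infty$ largest, and write $s=\xi_\infty$ for the seed coordinate. Denote the measures on $\kappa^I$ and $\kappa^{I^+}$ by $\mathbb P$ and $\mathbb P^+$. The monotone class theorem gives
$$\mathbb P^+(E)=\int m\{s:(\xi,s)\in E\}\,d\mathbb P(\xi).\tag{5}$$

Different optimizers may reach the same point by different calculations, and they must receive the same value there. Points will therefore be given canonical descriptions, in analogy with minimal supports in iterated ultrapowers.

**Definition 4 (Address).** Let $G\subseteq I^+$ be finite, and let $g$ be a partial function from $\kappa^G$ to $X$ whose domain has positive measure. Regard $g$ as a partially defined random point; an equation involving $g$ includes the assertion that it is defined. Call $g$ *irreducible* if $\mathbb P^+(g=h)=0$ for every function $h$ of a proper subset of the coordinates in $G$.

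For each $G$, choose a maximal family of irreducible functions any two of which agree with probability zero. Its members are the *addresses with support $G$*. An address is *seeded* if its support contains $\infty$.

**Lemma 4.10.**

1. *Distinct addresses agree with probability zero.*
2. *If $F\subseteq I^+$ is finite, each $f:\kappa^F\to X$ almost surely agrees with some member of a countable list of addresses whose supports lie in $F$.*

*Proof.* Suppose addresses $a,b$ with supports $G\ne H$ agree with positive probability. Let $i$ be the largest element of $G\triangle H$, and say $i\in G$. Every index in $H\setminus G$ is less than $i$.

Eliminate these indices from Equation 4 in increasing order. At index $j$, replace $\xi_j$ by a function of the earlier coordinates, chosen so that the inner integral is at least its average over $\xi_j$. This does not decrease the probability of agreement. All substituted functions depend only on coordinates of $G$ below $i$. So $b$ becomes a function of $\xi_{G\setminus\{i\}}$ that agrees with $a$ with positive probability, contradicting irreducibility. Addresses with equal supports are covered by the definition.

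For the second claim, use induction on $|F|$. By the first claim, only countably many addresses supported in $F$ agree with $f$ with positive probability. Let $E\subseteq\kappa^F$ be the set on which none of them agrees with $f$. Then $f|_E$ agrees with each address supported in $F$ with probability zero. If $E$ had positive measure, the induction hypothesis would make $f|_E$ irreducible, contradicting maximality. $\square$

There are at most $|I|$ addresses, so fix an injection $\iota$ from the addresses into $I$. Give address $a$ the value
$$V_a=\begin{cases}\rho_{\xi_{\iota(a)}}(s)&\text{if }a\text{ is seeded},\\ \rho_0(\xi_{\iota(a)})&\text{otherwise.}\end{cases}$$

**Lemma 4.11.** *If $F\subseteq I^+$ is finite and $\iota(a)\notin F$, then $V_a$ is uniform and independent of all events that depend only on $\xi_F$.*

*Proof.* Let $h$ be the indicator of such an event. Put $j=\iota(a)$ and $\phi=1_B-\ell(B)$, with $B$ Borel. It suffices to prove $\mathbb E[h\,\phi(V_a)]=0$ with the coordinates below $j$ held fixed.

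If $a$ is unseeded, $\phi(V_a)$ factors out of the integrals above $j$. What remains does not depend on $\xi_j$, and $\phi\circ\rho_0$ has mean zero.

If $a$ is seeded, let $\eta$ collect the coordinates of $F\cap I$ above $j$. The quantity in question is $\int c\,dm$, where
$$c(\gamma)=\mathbb E_\eta\int h(\eta,s)\,\phi(\rho_\gamma(s))\,dm(s).$$
By (I), the functions $\phi\circ\rho_\gamma$ are orthogonal, with norm at most one. The inequalities of Jensen and Bessel give $\sum_{\gamma\in\Gamma}c(\gamma)^2\le1$ for every finite $\Gamma$. Thus $c$ vanishes outside a countable set, and its integral is zero. $\square$

**Theorem 4.12 (Unconstrained NFL).** *The following are equivalent in ZFC.*

1. *Lebesgue measure extends to a countably additive measure on all subsets of $Y$.*
2. *On some infinite $X$, some diffuse fitness measure is NFL for all optimizers to horizon $2$.*
3. *There is an extension $\bar\ell$ as in 1 such that, on every infinite $X$, white noise has an extension $\mathbb F$ satisfying*
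$$\int\bar\ell\{t:U^{\mathcal A_t}(u)\in B\}\,d\mathbb F(u)=\ell^{\mathbb N}(B)\tag{6}$$
*for every randomized optimizer and every Borel $B\subseteq Y^{\mathbb N}$.*

*Proof.* Families that ignore the seed show that 3 implies 2.

Assume 2. Theorem 4.2, applied to each $f:Y\to Y$, shows that $\{v_1\in E\}$ is measurable for every $E\subseteq Y$. Applied to constants, it shows that $v_1$ takes each value with probability zero. The distribution function of $v_1$ is therefore continuous. It carries the law of $v_1$ to an extension of $\ell$ defined on all sets, which proves 1.

Assume 1. Use the construction above, and let $\bar\ell$ be the image of $m$ under $\rho_0$.

**Simulating a run.** Fix a randomized optimizer $\mathcal A$. For a sequence $b=(b_1,\dots,b_k)$ of addresses, the point
$$f_b=\mathcal A_{\rho_0(s)}(V_{b_1},\dots,V_{b_k})$$
depends only on the coordinates in $F_b=\{\infty,\iota(b_1),\dots,\iota(b_k)\}$. Fix a list for $f_b$ as in Lemma 4.10. Recursively, let $a_{k+1}$ be the first address in the list for $f_{(a_1,\dots,a_k)}$ that agrees with it. Only countably many addresses can arise, and the recursion is almost surely defined forever.

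The event $(a_1,\dots,a_{k+1})=(b_1,\dots,b_k,b')$ depends only on $\xi_{F_b}$. It is empty if $b'$ occurs in $b$, because the optimizer does not repeat points. Otherwise $\iota(b')\notin F_b$. Lemma 4.11 and summation over these events show that $Z^{\mathcal A}=(V_{a_1},V_{a_2},\dots)$ has law $\ell^{\mathbb N}$ under $\mathbb P^+$.

**Realizing countably many simulations.** Fix countably many randomized optimizers, and let $\mathcal M$ be the countable set of addresses that their simulations can use. By Equation 5, almost every $\xi\in\kappa^I$ has three properties:

- (a) All these simulations are defined for almost every $s$.
- (b) Distinct members of $\mathcal M$ agree only for a null set of $s$.
- (c) For seeded $a\in\mathcal M$, every fiber of $s\mapsto a(\xi,s)$ is null.

To verify (c), let $G$ be the support of $a$. Choose, as a function of $\xi_{G\setminus\{\infty\}}$, a point whose fiber has positive measure whenever one exists. Then apply irreducibility.

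Fix such a $\xi$. For seeded $a,b\in\mathcal M$, possibly equal, the set
$$\{s:\ a(\xi,s)=b(\xi,s')\text{ for some }s'<s\}$$
is null. Otherwise (N) would make a choice of $s'$ constant on a set of positive measure, contradicting (c). Remove these null sets and those in (a) and (b), leaving a conull set $K\subseteq\kappa$. Prescribe
$$u(a(\xi,s))=V_a(\xi,s)\qquad(a\in\mathcal M,\ s\in K)\tag{7}$$
wherever the address is defined.

These prescriptions are consistent. Suppose $a(\xi,s)=b(\xi,s')$. If both addresses are seeded, then $s=s'$. If one is unseeded, its seed can be changed without affecting its point or value, so again we may take $s=s'$. Then $a=b$ by the choice of $K$.

Extend $u$ to $X$. Induction on the steps shows that, for each of the given optimizers,
$$U^{\mathcal A_{\rho_0(s)}}(u)=Z^{\mathcal A}(\xi,s)\qquad(s\in K).\tag{8}$$

**Passing to a fitness measure.** Define two maps into a product of unit intervals, indexed by all pairs $(\mathcal A,B)$:
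$$\Phi(u)_{\mathcal A,B}=\bar\ell\{t:U^{\mathcal A_t}(u)\in B\},\qquad \Theta(\xi)_{\mathcal A,B}=m\{s:Z^{\mathcal A}(\xi,s)\in B\}.$$
Let $\mu$ be the law of $\Theta$ on the product $\sigma$-algebra. A set $E$ with $\mu(E)>0$ involves only countably many optimizers. Choose $\xi$ satisfying (a)–(c) for them, with $\Theta(\xi)\in E$. Equation 8 gives $u$ with $\Phi(u)\in E$.

By Lemma 3.1, $\Phi$ has law $\mu$ under some fitness measure $\mathbb F$. Equation 5 shows that the left side of Equation 6 equals $\mathbb P^+(Z^{\mathcal A}\in B)=\ell^{\mathbb N}(B)$. Applying this to fixed paths shows that $\mathbb F$ extends white noise. $\square$

## 5 Discussion

Whether probability can express unconstrained NFL now has a precise answer for diffuse fitness values. By Theorem 4.12, it can do so exactly when Lebesgue measure extends to all sets. That statement is false under the continuum hypothesis and is equiconsistent with a measurable cardinal (Solovay, 1971). There is no conflict with Auger and Teytaud (2010) or Alabert et al. (2015), since the fitness functions of Equation 7 need not be Lebesgue measurable.

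The class of optimizers matters. For the class of all optimizers, NFL for two evaluations already yields a prior with NFL for infinitely many. For countable classes, each additional evaluation is a strictly stronger assertion. The passage to infinite runs then raises the consistency strength, although every single decision uses only finitely many observations.

The optimizers of Corollary 4.3 use a well-ordering of the reals and are not proposed as practical methods. Proposition 3.3 shows that Borel rules cannot replace them. They show that the measurability hypothesis in probabilistic NFL excludes actual differences in performance.

Two questions remain open here. Theorem 4.7 gives the optimal cardinal bound for $\mathrm{NFL}_n$, but not a combinatorial equivalent. Also, the lower bounds use infinite classes, and the strength of NFL for finitely many infinite runs has not been determined.

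## 6 Conclusion

When arbitrary decision rules meet continuously distributed fitness, the duration of NFL is bounded by the aleph index of the continuum, and every finite duration is consistent with ZFC. Infinite duration has exactly the strength of an $\omega$-Erdős cardinal. A common prior for all optimizers is equivalent to an extension of Lebesgue measure to all sets.

## References

Alabert, A., Berti, A., Caballero, R., and Ferrante, M. (2015). No-free-lunch theorems in the continuum. *Theoretical Computer Science*, 600:98–106.

Auger, A. and Teytaud, O. (2010). Continuous lunches are free plus the design of optimal optimization algorithms. *Algorithmica*, 57(1):121–146.

Banach, S. and Kuratowski, C. (1929). Sur une généralisation du problème de la mesure. *Fundamenta Mathematicae*, 14:127–131.

Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A., and Yehudayoff, A. (2019). Learnability can be undecidable. *Nature Machine Intelligence*, 1:44–48.

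Carlson, T. J. (1984). Extending Lebesgue measure by infinitely many sets. *Pacific Journal of Mathematics*, 115(1):33–45.

Devlin, K. and Paris, J. (1973). More on the free subset problem. *Annals of Mathematical Logic*, 5:327–336.

Duéñez-Guzmán, E. A. and Vose, M. D. (2013). No free lunch and benchmarks. *Evolutionary Computation*, 21(2).

Erdős, P. and Hajnal, A. (1958). On the structure of set-mappings. *Acta Mathematica Academiae Scientiarum Hungaricae*, 9:111–131.

Freiling, C. (1986). Axioms of symmetry: Throwing darts at the real number line. *Journal of Symbolic Logic*, 51(1):190–200.

Fremlin, D. H. (2008). *Measure Theory, Volume 5: Set-Theoretic Measure Theory*. Torres Fremlin.

Gitik, M. and Shelah, S. (1989). Forcings with ideals and simple forcing notions. *Israel Journal of Mathematics*, 68:129–160.

Hardin, C. S. and Taylor, A. D. (2008). An introduction to infinite hat problems. *Mathematical Intelligencer*, 30(4):20–25.

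Kaddar, Y. and Staton, S. (2023). A model of stochastic memoization and name generation in probabilistic programming: Categorical semantics via monads on presheaf categories. arXiv:2309.09467.

Kanamori, A. (2003). *The Higher Infinite*, 2nd edition. Springer.

Kunen, K. (1984). Random and Cohen reals. In *Handbook of Set-Theoretic Topology*, pages 887–911. North-Holland.

Kuratowski, C. (1951). Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38:14–17.

Lockett, A. J. and Miikkulainen, R. (2017). A probabilistic reformulation of no free lunch: Continuous lunches are not free. *Evolutionary Computation*, 25(3):503–528.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting no free lunch. *Evolutionary Computation*, 17(1):117–129.

Solovay, R. M. (1971). Real-valued measurable cardinals. In *Axiomatic Set Theory*, Proceedings of Symposia in Pure Mathematics 13, Part I, pages 397–428. American Mathematical Society.

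Sun, Y. (2006). The exact law of large numbers via Fubini extension and characterization of insurable risks. *Journal of Economic Theory*, 126(1):31–69.

Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.
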